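\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bt}{\mathscr{B}_\tau}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{A Short Solution of the Ergodic Linear-Quadratic Drift Control Problem with Random Periodic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wu and Zhang that determines the value and all the optimal closed-loop controls of an ergodic linear-quadratic problem. The setting is theirs: bounded random periodic coefficients over an invertible Brownian shift, control in the drift, uniformly positive definite weights, and mean-square stabilizability. We cut off the Riccati feedback by interpolating it with a fixed stabilizer, which turns the stochastic Riccati equation into a Lipschitz backward equation on one period. A single chain of inequalities shows both that the cut-off is inactive and that the period map preserves an interval of deterministic matrices. A fixed point of this map gives the random periodic solution. Beyond It\^o calculus, the proof uses only the well-posedness of Lipschitz backward equations on a bounded interval.
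\end{abstract}

\section{Introduction}

Stochastic linear-quadratic (LQ) problems are among the few control problems whose optimal feedback can be written down, which explains their wide use in engineering and finance. The feedback is read off from a Riccati equation, and most of the work in solving such a problem goes into that equation.

For deterministic coefficients the theory goes back to Wonham \cite{wo}. For random coefficients the Riccati equation is a backward stochastic differential equation (BSDE) with a non-Lipschitz generator, introduced by Bismut \cite{bi}. On a finite horizon it was solved by Peng \cite{pe} in a setting that covers control in the drift, and by Tang \cite{ta} in general. Guatteri and Tessitore \cite{gu-te} and Guatteri and Masiero \cite{gu-ma1,gu-ma2} passed from finite to infinite horizon, and treated stationary coefficients and ergodic costs.

This paper concerns coefficients that are random periodic in the sense of Zhao and Zheng \cite{zh-zh} and Feng, Zhao and Zhou \cite{fe-zh-zh}. Wu and Zhang \cite[Theorem 5.5]{wu-zh} solved the ergodic closed-loop problem for such coefficients, with control in the drift, under boundedness, positivity and stabilizability assumptions. They first develop a theory of random periodic Lyapunov BSDEs and relate it to stability. They then approximate the Riccati equation by a sequence of these BSDEs, check that every approximating feedback is a stabilizer, and pass to the limit in both components of the solution. Two auxiliary BSDEs supply the estimates on the state. More recently, Lin and Touzi \cite{li-to} studied a related problem with general random coefficients, control in the diffusion and open-loop controls, including the random periodic case. They take the existence of the infinite-horizon Riccati solution from \cite{gu-ma1}, which in turn rests on the finite-horizon Riccati theory.

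We prove the theorem of Wu and Zhang in their setting, together with the existence and uniqueness of the objects in its statement; see Theorem \ref{main}. The proof assumes no result on Riccati equations and takes no limit of a sequence of BSDE solutions. Fix a stabilizer $\Theta^*$ and let $M^*$ be the matrix of its infinite-horizon cost. Where the unknown $K$ is large, replace the Riccati feedback by $\Theta^*$. The resulting BSDE is Lipschitz. Its solution is nonnegative because it is still the cost of a feedback, and it is at most the cost of $\Theta^*$. These two bounds remove the cut-off. They also show that the period map, which sends the terminal value to the initial value, preserves the matrix interval $[0,M^*]$. It remains to take a fixed point of a monotone continuous map of this interval. The argument relies on periodicity and on the absence of control in the diffusion, so it does not recover the generality of \cite{li-to}.

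Several ingredients are borrowed. Wu and Zhang match deterministic endpoint values for their \emph{linear} BSDEs, and we apply this idea directly to the nonlinear one. The map $\psi$ of Section 3, the Lyapunov argument for stability and the completion of squares also appear in \cite{wu-zh}. Iterating $\psi$ from zero is the usual pull-back construction, as in \cite[Proposition 2.10]{gu-ma2}. Conditional bounds like those we use for the linear BSDE are in \cite[Proposition 3.4]{li-to}. Truncation is a standard device for BSDEs, and monotone iteration is classical for deterministic periodic Riccati equations; see the survey \cite{bi-co-de}. Our contribution is the cut-off towards a stabilizer and the resulting short route to the theorem.

Section 2 fixes the notation and collects elementary facts on stability and BSDEs. Section 3 constructs the random periodic state. Section 4 states the control problem and solves the Riccati equation. Section 5 derives the optimal controls.

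\section{Random periodicity and mean-square stability}

Let $W$ be a one-dimensional Brownian motion on a complete probability space $(\Omega,\mathscr F,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\mathscr F_t\}_{t\ge0}$. Write $\E_t=\E(\,\cdot\,|\mathscr F_t)$ and $\|\xi\|=(\E|\xi|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm of a vector or matrix. The space $\mathbb S^n$ of symmetric matrices carries the semidefinite order. Coefficients are always $\mathbb F$-progressively measurable, and $c$ denotes a constant whose value may vary.

Fix $\tau>0$. Let $\theta:\Omega\to\Omega$ be the shift by one period, a measure-preserving map with $W_s\circ\theta=W_{s+\tau}-W_\tau$ for $s\ge0$. As in the proof of \cite[Proposition 3.4]{wu-zh}, we take $\theta$ to have a measurable inverse. This is needed only for the random periodic state; see Remark \ref{inv}.

\begin{defn}
A process $f$ is \emph{$\tau$-random periodic} if $f_{t+\tau}=f_t\circ\theta$ a.s.\ for every $t\ge0$. The class of bounded, progressively measurable, $\tau$-random periodic processes is denoted by $\Bt$.
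\end{defn}

For bounded $\R^{n\times n}$-valued $A$ and $C$, let $\Phi_{t,s}$, $s\ge t$, solve
\[
\d\Phi_{t,s}=A_s\Phi_{t,s}\,\d s+C_s\Phi_{t,s}\,\d W_s,\qquad \Phi_{t,t}=I,
\]
and put $\Phi_s=\Phi_{0,s}$. The supremum of $|\Phi_{t,\cdot}|$ over a bounded interval has moments of all orders. Choose $\kappa>0$ with $-\kappa I\le A+A^\top+C^\top C\le\kappa I$. By It\^o's formula, $e^{\kappa s}|\Phi_{t,s}x|^2$ is a submartingale and $e^{-\kappa s}|\Phi_{t,s}x|^2$ is a supermartingale for each $x\in\R^n$. Hence
\begin{equation}\label{mom}
e^{-\kappa(s-t)}I\le\E_t\big(\Phi_{t,s}^\top\Phi_{t,s}\big)\le e^{\kappa(s-t)}I.
\end{equation}

\begin{defn}
For $A,C\in\Bt$, the pair $[A,C]$ is \emph{stable} if there are $\beta,\lambda>0$ such that $\E|\Phi_t|^2\le\beta e^{-\lambda t}$ for all $t\ge0$.
\end{defn}

The definition in \cite{wu-zh} also asks that $\E_t\int_t^\infty\Phi_{t,s}^\top\Phi_{t,s}\,\d s\ge\delta I$ on $[0,\tau)$ for some $\delta>0$. By \eqref{mom} this always holds with $\delta=1/\kappa$, so the two definitions agree.

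The shift acts on stochastic integrals by
\begin{equation}\label{shift}
\Big(\int_0^tZ_s\,\d W_s\Big)\circ\theta^k=\int_{k\tau}^{k\tau+t}(Z_{s-k\tau}\circ\theta^k)\,\d W_s,\qquad k\in\mathbb N,
\end{equation}
as one checks on simple integrands. For $A,C\in\Bt$, uniqueness for linear equations and independence of Brownian increments therefore give
\begin{equation}\label{coc}
\Phi_{t+k\tau}=(\Phi_t\circ\theta^k)\,\Phi_{k\tau},\qquad \Phi_t\circ\theta^k\text{ is independent of }\mathscr F_{k\tau}.
\end{equation}

Next consider a BSDE with values in a Euclidean space,
\begin{equation}\label{bsde}
\d Y_t=-f_t(Y_t,Z_t)\,\d t+Z_t\,\d W_t.
\end{equation}
By a solution we mean a progressively measurable pair, with $Y$ continuous, such that $\E\sup|Y_t|^2$ and $\E\int|Z_t|^2\d t$ are finite over bounded intervals. Since $\mathscr F_0$ is trivial, $Y_0$ is deterministic. The following classical result is the only one we quote.

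\begin{lem}[Pardoux and Peng \cite{pa-pe}; see also {\cite[Section 2]{el-pe-qu}}]\label{pp}
Let $f_t(y,z)$ be Lipschitz in $(y,z)$, uniformly in $(t,\omega)$, with $\E\int_0^\tau|f_t(0,0)|^2\d t<\infty$. For each deterministic terminal value $Y_\tau$, equation \eqref{bsde} has a unique solution on $[0,\tau]$. The map $Y_\tau\mapsto Y_0$ is continuous, and
\begin{equation}\label{est}
|Y_t|^2+\E_t\int_t^\tau|Z_s|^2\d s\le c\Big(|Y_\tau|^2+\E_t\int_t^\tau|f_s(0,0)|^2\d s\Big),\qquad 0\le t\le\tau.
\end{equation}
\end{lem}

Here \eqref{est} is the usual a priori estimate in conditional form. To obtain it, choose $\gamma$ with $2\ip{y}{f_s(y,z)}\le\gamma|y|^2+\frac12|z|^2+|f_s(0,0)|^2$, apply It\^o's formula to $e^{\gamma s}|Y_s|^2$, and take $\E_t$.

\begin{lem}\label{glue}
Let $f$ be continuous in $(y,z)$ and $\tau$-random periodic for each $(y,z)$. Restriction to $[0,\tau]$ is a bijection from the $\tau$-random periodic solutions of \eqref{bsde} onto the solutions on $[0,\tau]$ with $Y_\tau=Y_0$.
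\end{lem}

\begin{proof}
A periodic solution is determined by its restriction, and $Y_\tau=Y_0\circ\theta=Y_0$ because $Y_0$ is deterministic. Conversely, if $Y_\tau=Y_0$, set $(Y,Z)_{k\tau+t}=(Y,Z)_t\circ\theta^k$ for $0\le t<\tau$. By \eqref{shift} this solves the equation on each period, and $Y$ is continuous at each $k\tau$.
\end{proof}

\begin{lem}\label{ito}
Let $A,C$ and the $\mathbb S^n$-valued process $\Lambda$ be bounded. Let $(K,L)$ be an $\mathbb S^n\times\mathbb S^n$-valued solution of $\d K=-f\,\d t+L\,\d W$ on $[0,T]$, and suppose that
\[
D:=KA+A^\top K+C^\top KC+LC+C^\top L+\Lambda-f\ge0.
\]
Then, for $t\le T$,
\[
K_t\le\E_t\Big(\Phi_{t,T}^\top K_T\Phi_{t,T}+\int_t^T\Phi_{t,s}^\top\Lambda_s\Phi_{t,s}\,\d s\Big),
\]
with equality if $D=0$.
\end{lem}

\begin{proof}
With $\Phi=\Phi_{t,\cdot}$, It\^o's formula gives
\[
\d(\Phi^\top K\Phi)=\Phi^\top(D-\Lambda)\Phi\,\d s+\Phi^\top(L+KC+C^\top K)\Phi\,\d W.
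\]
Since $\E\sup|\Phi|^4<\infty$, the last term is a martingale by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. Integrate and take $\E_t$.
\end{proof}

\section{Random periodic solution to the state equation}

Let $\mathscr G$ be the set of square-integrable $\R^n$-valued random variables independent of $W$. For $A,C,b,\sigma\in\Bt$ and $\xi\in\mathscr G$, let $X^\xi$ solve
\[
\d X_t=(A_tX_t+b_t)\,\d t+(C_tX_t+\sigma_t)\,\d W_t,\qquad X_0=\xi.
\]
By linearity and \eqref{shift},
\begin{equation}\label{flow}
X^\xi_t=\Phi_t\xi+X^0_t,\qquad X^\xi_{t+\tau}=(\Phi_t\circ\theta)X^\xi_\tau+X^0_t\circ\theta.
\end{equation}

\begin{prop}\label{state}
Let $[A,C]$ be stable and $b,\sigma\in\Bt$. There is a unique $\xi^*\in\mathscr G$ for which $X^{\xi^*}$ is $\tau$-random periodic. For every $x\in\R^n$ we have $\sup_t\|X^x_t\|<\infty$, and
\begin{equation}\label{avg}
\lim_{T\to\infty}\frac1T\,\E\int_0^TG_t(X^x_t)\,\d t=\frac1\tau\,\E\int_0^\tau G_t(X^{\xi^*}_t)\,\d t
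\end{equation}
whenever $G_t(y)$ is a polynomial in $y$ of degree at most two with coefficients in $\Bt$.
\end{prop}

\begin{proof}
By \eqref{flow}, $X^\xi$ is periodic exactly when $X^\xi_\tau=\xi\circ\theta$, that is, when $\xi$ is a fixed point of
\[
\psi(\xi)=(\Phi_\tau\xi+X^0_\tau)\circ\theta^{-1}.
\]
This map preserves $\mathscr G$, because $\xi$ and $\mathscr F_\tau$ are jointly independent of $W\circ\theta$. By \eqref{coc} and induction, $\psi^k(\xi)-\psi^k(\xi')=(\Phi_{k\tau}(\xi-\xi'))\circ\theta^{-k}$. So for $\xi,\xi'\in\mathscr G$,
\[
\|\psi^k(\xi)-\psi^k(\xi')\|\le\|\Phi_{k\tau}\xi\|+\|\Phi_{k\tau}\xi'\|\le ce^{-\lambda k\tau/2}(\|\xi\|+\|\xi'\|).
\]
Thus there is at most one fixed point. The choice $\xi=0$, $\xi'=\psi(0)$ shows that $\psi^k(0)$ converges in $L^2$. The limit $\xi^*$ is independent of $W$, and it is fixed because $\psi$ is continuous for convergence in probability.

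The function $t\mapsto\|X_t^{\xi^*}\|$ is periodic and bounded, and $\|X^x_t-X^{\xi^*}_t\|=\|\Phi_t(x-\xi^*)\|\le ce^{-\lambda t/2}$. Hence $\|X_t^x\|$ is bounded. Since $|G_t(y)-G_t(y')|\le c(1+|y|+|y'|)|y-y'|$, the function $\E G_t(X^x_t)$ differs by $O(e^{-\lambda t/2})$ from the bounded $\tau$-periodic function $\E G_t(X^{\xi^*}_t)$. This gives \eqref{avg}.
\end{proof}

\section{Random periodic solution to the stochastic Riccati equation}

We now state the control problem of \cite{wu-zh}. An $\R^m$-valued control $u$ drives the state
\begin{equation}\label{sde}
\d X_t=(A_tX_t+B_tu_t+b_t)\,\d t+(C_tX_t+\sigma_t)\,\d W_t,\qquad X_0=x\in\R^n.
\end{equation}
Its ergodic cost is
\[
\mathcal E(x,u)=\liminf_{T\to\infty}\frac1T\,\E\int_0^TF(t,X_t,u_t)\,\d t,
\]
where, with $Q$ and $R$ symmetric,
\[
F(t,x,u)=\ip{Q_tx}{x}+2\ip{S_tx}{u}+\ip{R_tu}{u}+2\ip{q_t}{x}+2\ip{\rho_t}{u}.
\]
An $\R^{m\times n}$-valued $\Theta\in\Bt$ is a \emph{stabilizer} if $[A+B\Theta,C]$ is stable.

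\begin{ass}\leavevmode\\
\textbf{(A1)} $A,B,C,b,\sigma,Q,S,R,q,\rho\in\Bt$.\\
\textbf{(A2)} $R\ge\alpha I$ and $Q-S^\top R^{-1}S\ge\alpha I$ for some constant $\alpha>0$.\\
\textbf{(A3)} A stabilizer exists.
\end{ass}

These are the assumptions of \cite{wu-zh}. The condition $\sigma\in\Bt$ is left out of the list there, but is assumed in the propositions on which the theorem rests.

Let $\mathbb U$ be the set of pairs $(\Theta,v)$ with $\Theta$ a stabilizer and $v\in\Bt$ an $\R^m$-valued process. For such a pair, $X^{x,\Theta,v}$ denotes the solution of \eqref{sde} under the feedback $u^{x,\Theta,v}=\Theta X^{x,\Theta,v}+v$.

\medskip
\noindent\textbf{Problem (CL-LQE).} Minimize $\mathcal E(x,u^{x,\Theta,v})$ over $(\Theta,v)\in\mathbb U$.
\medskip

We often omit the time variable. Put $\Gamma(K)=-R^{-1}(B^\top K+S)$. The stochastic Riccati equation is the $\mathbb S^n$-valued BSDE
\begin{equation}\label{ric}
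\begin{aligned}
\d K&=-g(K,L)\,\d t+L\,\d W,\\
g(K,L)&=KA+A^\top K+C^\top KC+LC+C^\top L+Q-\Gamma(K)^\top R\,\Gamma(K).
\end{aligned}
\end{equation}
To a feedback $\Theta$ we attach the weight and the generator
\begin{align*}
Q^\Theta&=Q+S^\top\Theta+\Theta^\top S+\Theta^\top R\Theta,\\
g^\Theta(K,L)&=K(A+B\Theta)+(A+B\Theta)^\top K+C^\top KC+LC+C^\top L+Q^\Theta.
\end{align*}
Completing the square in $\Theta$ gives $Q^\Theta\ge Q-S^\top R^{-1}S\ge\alpha I$ and
\begin{equation}\label{sq}
g^\Theta(K,L)=g(K,L)+(\Theta-\Gamma(K))^\top R\,(\Theta-\Gamma(K)).
\end{equation}
For any bounded progressively measurable $\Theta$, let $\Phi^\Theta$ be the fundamental solution for $[A+B\Theta,C]$. The cost of $\Theta$ with terminal weight $M$ is
\[
P^\Theta_{t,T}(M)=\E_t\Big((\Phi^\Theta_{t,T})^\top M\Phi^\Theta_{t,T}+\int_t^T(\Phi^\Theta_{t,s})^\top Q^\Theta_s\Phi^\Theta_{t,s}\,\d s\Big).
\]
It is nondecreasing in $M$, and nonnegative for $M\ge0$. By \eqref{sq} and Lemma \ref{ito}, every solution of \eqref{ric} on $[0,T]$ with bounded $K$ satisfies
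\begin{equation}\label{min}
K_t\le P^\Theta_{t,T}(K_T)\quad\text{for all such }\Theta,\qquad\text{with equality for }\Theta=\Gamma(K).
\end{equation}

\begin{prop}\label{riccati}
Under \textbf{(A1)}--\textbf{(A3)}, equation \eqref{ric} has a unique $\tau$-random periodic solution $(K,L)$ with $K$ bounded and nonnegative. Moreover, $K$ is uniformly positive definite, $\Theta^0:=\Gamma(K)$ is a stabilizer, and
\begin{equation}\label{bmo}
\E_t\int_t^\tau|L_s|^2\d s\le c,\qquad 0\le t\le\tau.
\end{equation}
\end{prop}

\begin{proof}
\emph{Existence.} Fix a stabilizer $\Theta^*$ and set
\[
M^*=\E\,\Xi,\qquad \Xi=\int_0^\infty(\Phi^{\Theta^*}_s)^\top Q^{\Theta^*}_s\Phi^{\Theta^*}_s\,\d s.
\]
Stability makes $M^*$ finite. By \eqref{coc}, the part of the integral over $[\tau,\infty)$ is $(\Phi^{\Theta^*}_\tau)^\top(\Xi\circ\theta)\Phi^{\Theta^*}_\tau$, and $\Xi\circ\theta$ is independent of $\mathscr F_\tau$ with mean $M^*$. Hence
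\begin{equation}\label{star}
P^{\Theta^*}_{0,\tau}(M^*)=M^*.
\end{equation}
By \eqref{mom} there is a constant $c_*$ with $P^{\Theta^*}_{t,\tau}(M^*)\le c_*I$ on $[0,\tau]$.

Choose a Lipschitz function $\chi:\mathbb S^n\to[0,1]$ that vanishes on $\{0\le K\le c_*I\}$ and equals $1$ outside a bounded set. Define
\[
\widetilde\Gamma(K)=(1-\chi(K))\,\Gamma(K)+\chi(K)\,\Theta^*,\qquad \widetilde g(K,L)=g^{\widetilde\Gamma(K)}(K,L).
\]
Then $\widetilde\Gamma$ is bounded. Applying \eqref{sq} to $\widetilde\Gamma(K)$ and to $\Theta^*$ gives
\[
\widetilde g(K,L)=g^{\Theta^*}(K,L)-\big(1-\chi(K)^2\big)(\Theta^*-\Gamma(K))^\top R\,(\Theta^*-\Gamma(K)).
\]
The first term is affine with bounded coefficients. The subtracted term is nonnegative, does not involve $L$, and is locally Lipschitz with bounded support in $K$, uniformly in $(t,\omega)$. So $\widetilde g$ is Lipschitz and $\widetilde g\le g^{\Theta^*}$.

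For a deterministic $M$ with $0\le M\le M^*$, let $(K,L)$ be the solution on $[0,\tau]$ with generator $\widetilde g$ and $K_\tau=M$, given by Lemma \ref{pp}. It satisfies \eqref{bmo} by \eqref{est}. Apply Lemma \ref{ito} to $(A+B\Theta,C,Q^\Theta)$, first with $\Theta_t=\widetilde\Gamma_t(K_t)$ and then with $\Theta=\Theta^*$. This yields
\begin{equation}\label{key}
0\le P^{\widetilde\Gamma(K)}_{t,\tau}(M)=K_t\le P^{\Theta^*}_{t,\tau}(M)\le P^{\Theta^*}_{t,\tau}(M^*)\le c_*I.
\end{equation}
Thus $\chi(K_t)=0$, and $(K,L)$ solves \eqref{ric} on $[0,\tau]$. At $t=0$, \eqref{key} and \eqref{star} give $0\le K_0\le M^*$.

So $\Pi(M):=K_0$ is a continuous map of $\{0\le M\le M^*\}$ into itself. It is nondecreasing, because $\Pi(M)=\min_\Theta P^\Theta_{0,\tau}(M)$ by \eqref{min}. The matrices $\Pi^k(0)$ therefore increase to a fixed point. For this terminal value $K_0=K_\tau$, and Lemma \ref{glue} gives the periodic solution.

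\emph{Positivity and stability.} Let $(K,L)$ be any periodic solution with $0\le K\le c_1I$, where $c_1>0$ is a constant. Put $\Theta=\Gamma(K)\in\Bt$ and $\Phi=\Phi^\Theta$. By \eqref{min} and \eqref{mom},
\[
K_t=P^\Theta_{t,T}(K_T)\ge\alpha\int_t^Te^{-\kappa(s-t)}\d s\;I\qquad\text{for all }T\ge t,
\]
so $K\ge(\alpha/\kappa)I$. Fix $t$ and let $y(T)=\E\tr(\Phi_{t,T}^\top K_T\Phi_{t,T})$. The expected trace of the same equality shows that $y$ is absolutely continuous, with
\[
y'(T)=-\E\tr(\Phi_{t,T}^\top Q^\Theta_T\Phi_{t,T})\le-(\alpha/c_1)\,y(T)\quad\text{a.e.}
\]
Consequently
\begin{equation}\label{decay}
\E|\Phi_{t,T}|^2\le(\kappa/\alpha)\,y(T)\le ce^{-\alpha(T-t)/c_1},
\end{equation}
and $\Theta$ is a stabilizer.

\emph{Uniqueness.} Let $(K',L')$ be a second such solution. With the same $\Phi$, \eqref{min} gives
\[
K'_t-K_t\le\E_t\big(\Phi_{t,T}^\top(K'_T-K_T)\Phi_{t,T}\big).
\]
By \eqref{decay} the right side tends to $0$ in $L^1$ as $T\to\infty$. So $K'\le K$, and $K'=K$ by symmetry. The martingale parts then agree, so $L'=L$.
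\end{proof}

\begin{rmk}
The solution used in \cite{wu-zh} is the positive one, and a sign condition is necessary for uniqueness. If $n=m=1$, $A=C=S=0$ and $B=Q=R=1$, then both $K=1$ and $K=-1$ solve \eqref{ric} with $L=0$; compare \cite[Remark 3.9]{li-to}.
\end{rmk}

\section{The optimal controls and the value}

For $(\Theta,v)\in\mathbb U$, Proposition \ref{state} applies to the closed-loop coefficients $A+B\Theta$, $C$, $Bv+b$, $\sigma$. It gives a unique initial state $\xi^{\Theta,v}\in\mathscr G$ whose trajectory, denoted by $\bar X^{\Theta,v}$, is $\tau$-random periodic. With $G_t(y)=F(t,y,\Theta_ty+v_t)$, formula \eqref{avg} is already the reduction of the cost to one period in \cite[Theorem 5.2]{wu-zh}.

From now on $(K,L)$ and $\Theta^0$ are those of Proposition \ref{riccati}. Put $\ell=Kb+C^\top K\sigma+L\sigma$. The affine part of the optimal feedback comes from the $\R^n$-valued BSDE
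\begin{equation}\label{eta}
\d\eta=-\big((A+B\Theta^0)^\top\eta+C^\top\zeta+\ell+q+(\Theta^0)^\top\rho\big)\,\d t+\zeta\,\d W.
\end{equation}

\begin{prop}\label{linear}
Under \textbf{(A1)}--\textbf{(A3)}, equation \eqref{eta} has a unique $\tau$-random periodic solution $(\eta,\zeta)$, and $\eta$ is bounded.
\end{prop}

\begin{proof}
For $p\in\R^n$, Lemma \ref{pp} gives a unique solution on $[0,\tau]$ with $\eta_\tau=p$. Since $|\ell|\le c(1+|L|)$, estimates \eqref{est} and \eqref{bmo} show that $\eta$ is bounded. Put $\Phi=\Phi^{\Theta^0}$ and $N=\E\Phi_\tau$. It\^o's formula for $\Phi^\top\eta$ gives
\[
\eta_0=N^\top p+\E\int_0^\tau\Phi_s^\top\big(\ell_s+q_s+(\Theta^0_s)^\top\rho_s\big)\,\d s.
\]
By \eqref{coc} and stability, $N^k=\E\Phi_{k\tau}\to0$, so $I-N^\top$ is invertible. Hence exactly one $p$ gives $\eta_0=p$, and Lemma \ref{glue} concludes the proof.
\end{proof}

We can now prove \cite[Theorem 5.5]{wu-zh}.

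\begin{thm}\label{main}
Assume \textbf{(A1)}--\textbf{(A3)}, with $\theta$ invertible as in Section 2. Let $(K,L)$ and $(\eta,\zeta)$ be given by Propositions \ref{riccati} and \ref{linear}, and set
\begin{gather*}
\Theta^0=-R^{-1}(B^\top K+S),\qquad v^0=-R^{-1}(B^\top\eta+\rho),\\
V=\frac1\tau\,\E\int_0^\tau\Big(-\ip{R^{-1}(B^\top\eta+\rho)}{B^\top\eta+\rho}+\ip{K\sigma}{\sigma}+2\ip{\eta}{b}+2\ip{\zeta}{\sigma}\Big)\d t.
\end{gather*}
For every $x\in\R^n$, Problem (CL-LQE) has value $V$, and $(\Theta^0,v^0)$ belongs to $\mathbb U$ and is optimal. A pair $(\Theta,v)\in\mathbb U$ is optimal if and only if
\begin{equation}\label{opt}
(\Theta_t-\Theta^0_t)\bar X^{\Theta,v}_t+v_t-v^0_t=0\quad\text{a.s., for a.e. }t\ge0.
\end{equation}
\end{thm}

\begin{proof}
Since $\Theta^0$ is a stabilizer and $\eta\in\Bt$, we have $(\Theta^0,v^0)\in\mathbb U$. Take any $(\Theta,v)\in\mathbb U$, and write $X=X^{x,\Theta,v}$ and $u=\Theta X+v$. By It\^o's formula and \eqref{ric}, the drift of $\ip{KX}{X}$ is
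\[
-\ip{QX}{X}+\ip{R\Theta^0X}{\Theta^0X}+2\ip{B^\top KX}{u}+2\ip{\ell}{X}+\ip{K\sigma}{\sigma}.
\]
By \eqref{eta}, the drift of $2\ip{\eta}{X}$ is
\[
-2\ip{\ell+q}{X}-2\ip{B^\top\eta+\rho}{\Theta^0X}+2\ip{B^\top\eta}{u}+2\ip{\eta}{b}+2\ip{\zeta}{\sigma}.
\]
Add both to $F(t,X,u)$, and use $B^\top K+S=-R\Theta^0$ and $B^\top\eta+\rho=-Rv^0$. The sum is
\[
\big|R^{1/2}(u-\Theta^0X-v^0)\big|^2+h,
\]
where $h$ is the integrand in the definition of $V$. The $\d W$-integrands are bounded by $c(1+|X|^2)(1+|L|+|\zeta|)$, and $\sup_{t\le T}|X_t|$ has all moments, so the stochastic integrals are martingales. With $\varphi_t(y)=\ip{K_ty}{y}+2\ip{\eta_t}{y}$ we obtain
\begin{equation}\label{ver}
\begin{aligned}
\E\int_0^TF(t,X_t,u_t)\,\d t={}&\varphi_0(x)-\E\varphi_T(X_T)+\E\int_0^Th_t\,\d t\\
&+\E\int_0^T\big|R^{1/2}\big((\Theta-\Theta^0)X+v-v^0\big)\big|^2\d t.
\end{aligned}
\end{equation}
Divide by $T$ and let $T\to\infty$. The boundary terms disappear, because $K$, $\eta$ and $\|X_T\|$ are bounded. The term in $h$ tends to $V$, because $\E h_t$ is $\tau$-periodic and locally integrable. Applying \eqref{avg} to the last term gives
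\[
\mathcal E(x,u^{x,\Theta,v})=V+\frac1\tau\,\E\int_0^\tau\big|R^{1/2}\big((\Theta-\Theta^0)\bar X^{\Theta,v}+v-v^0\big)\big|^2\d t.
\]
The integral is nonnegative and vanishes for $(\Theta^0,v^0)$, so this pair is optimal and the value is $V$. Since $R\ge\alpha I$, the integral vanishes exactly when \eqref{opt} holds on $[0,\tau]$. By random periodicity, this is equivalent to \eqref{opt} on $[0,\infty)$.
\end{proof}

\begin{rmk}\label{inv}
Without invertibility of $\theta$, the process $\bar X^{\Theta,v}$ in \eqref{opt} need not exist. On the one-sided Wiener space every $\xi\in\mathscr G$ is constant, and $\d X=-X\,\d t+\d W$ has no random periodic solution starting from a constant. The formula for the value and the optimality of $(\Theta^0,v^0)$ hold for any measure-preserving shift, however. Propositions \ref{riccati} and \ref{linear} do not use $\theta^{-1}$, and both conclusions follow from \eqref{ver} once $\sup_t\|X_t\|<\infty$. This bound follows from stability and \eqref{flow}, which gives $\|X^0_{t+\tau}\|\le\|X^0_t\|+\|\Phi_t\|\,\|X^0_\tau\|$.
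\end{rmk}

\end{document}
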